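\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Short Proofs for Splitting and Direct Sum\\ of Discrete Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting and direct sum are among the operations underlying network induction in discrete convex analysis. Murota showed that splitting preserves integral convexity and that both operations preserve multimodularity. This paper derives these results, for sets and functions and in full generality, from the definitions alone. For integral convexity, we move two coordinates in opposite directions until one of them becomes an integer. This shows that splitting an integrally convex function commutes with taking its local convex extension. Each result on multimodularity follows from a single identity.
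\end{abstract}

\section{Introduction}

A network transforms a function of the supplies at its entrances into a function of the demands at its exits. One basic instance is \emph{splitting}, in which a variable is replaced by a sum of new variables, as in
\[
 g(y_0,y_1,y_2,\dots,y_n)=f(y_0+y_1,y_2,\dots,y_n).
\]
Murota \cite{Mur21} determined which of the standard classes of discrete convex functions are closed under direct sum, splitting, aggregation, and network induction. His main results are the following three statements, together with their counterparts for sets.
\begin{itemize}
\item Integral convexity is preserved by splitting.
\item Multimodularity is preserved by direct sum.
\item Multimodularity is preserved by splitting.
\end{itemize}
Our aim is to give simpler proofs of all six statements. The other entries of his classification are immediate, are settled by small counterexamples, or are quoted from earlier work on M-convexity and jump systems. We do not revisit them.

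The first statement has the longest proof in \cite{Mur21}. That proof begins with sets and distinguishes three cases according to the fractional parts of $y_0$ and $y_1$. In the first case, three families of integer vectors are constructed, and their coefficients are found by solving a transportation problem. The other cases are reduced to the first by a reflection and by a limit. The passage to functions then uses a characterization of integral convexity by midpoints \cite[Theorem A.1]{MMTT20}. The survey of Murota and Tamura \cite{MT23} refers to \cite{Mur21} for the result, and we know of no other proof.

The proof given here rests on two observations. If $y_0$ or $y_1$ is fixed at an integer, then $g$ is a translate of $f$. Any other real point lies between two points of this kind that belong to the same unit cube and have the same value of $y_0+y_1$. The second observation is the basic step of pipage rounding and dependent rounding \cite{AS04,Sri01}. Together they give a formula for the local convex extension of $g$, from which its convexity is evident. No separate argument for sets is needed.

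For multimodularity, \cite{Mur21} passes to L$^\natural$-convex functions. We work with Hajek's submodular function in $n+1$ variables \cite{Haj85}, by which multimodularity is defined in \cite{Mur21}. The two operations then amount to selecting variables and adding functions. Table~\ref{TB} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs (proposition numbers refer to \cite{Mur21})}
\label{TB}
\medskip
\begin{tabular}{l|l|l}
\hline
Statement & Proof in \cite{Mur21} & Proof here\\
\hline\hline
Integral convexity, splitting & transportation problem, reflection, & one line segment,\\
(Props.~3.4, 4.4) & limit, midpoint characterization & Jensen's inequality\\
\hline
Multimodularity, direct sum & L$^\natural$-convexity, block matrices, & identity \eqref{idsum}\\
(Props.~3.2, 4.2) & rounding in two parity cases & \\
\hline
Multimodularity, splitting & L$^\natural$-convexity, & identity \eqref{idsplit}\\
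(Props.~3.5, 4.5) & product of three matrices & \\
\hline
\end{tabular}
\end{table}

Section~\ref{SCdef} fixes the definitions. The results are stated for sets in Section~\ref{SCset} and for functions in Section~\ref{SCfn}. They are proved in Section~\ref{SCproof}, which uses no result from the references.

\section{Definitions}
\label{SCdef}

Functions on $\ZZ^n$ take values in $\RR\cup\{+\infty\}$. Their effective domains $\dom f=\{x\mid f(x)<+\infty\}$ are nonempty and may be unbounded. For a nonempty set $S\subseteq\ZZ^n$, we write $\overline S$ for its convex hull and $\delta_S$ for the function equal to $0$ on $S$ and to $+\infty$ elsewhere. The operations $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$, $\vee$ (maximum), and $\wedge$ (minimum) act on vectors componentwise.

\subsection{Integral convexity}

For $x\in\RR^n$ let
\[
 N(x)=\{u\in\ZZ^n\mid \|u-x\|_\infty<1\}
     =\{u\in\ZZ^n\mid \lfloor x\rfloor\le u\le\lceil x\rceil\}.
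\]
By a \emph{local representation} of $x$ we mean a finite sum
\[
 x=\sum_k\lambda_k u^k
 \quad\text{with}\quad u^k\in N(x),\quad \lambda_k>0,\quad \sum_k\lambda_k=1,
\]
where the points $u^k$ need not be distinct. Its \emph{$f$-cost} is $\sum_k\lambda_k f(u^k)$. The \emph{local convex extension} $\tilde f$ assigns to each $x\in\RR^n$ the least $f$-cost of a local representation of $x$. This least value, possibly $+\infty$, is attained because $N(x)$ is finite. Note that $\tilde f=f$ on $\ZZ^n$. The function $f$ is \emph{integrally convex} \cite{FT90} when $\tilde f$ is a convex function on $\RR^n$.

A nonempty set $S\subseteq\ZZ^n$ is \emph{integrally convex} when $x\in\overline{S\cap N(x)}$ for every $x\in\overline S$. This is the same as integral convexity of $\delta_S$. Indeed, $\tilde\delta_S$ is the indicator function of $\{x\in\RR^n\mid x\in\overline{S\cap N(x)}\}$. This set lies between $S$ and $\overline S$, so it is convex exactly when it equals $\overline S$.

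\subsection{Multimodularity}

A function $h$ is \emph{submodular} when $h(p)+h(q)\ge h(p\vee q)+h(p\wedge q)$ for all integer vectors $p,q$. A function $f$ on $\ZZ^n$ is \emph{multimodular} when
\begin{equation}\label{delta}
 f^\Delta(p_0,p_1,\dots,p_n)=f(p_1-p_0,\ p_2-p_1,\ \dots,\ p_n-p_{n-1})
\end{equation}
is submodular on $\ZZ^{n+1}$. This is the definition of \cite[Section 2.5]{Mur21}, and for finite-valued $f$ it is Hajek's characterization \cite[Proposition 2.2]{Haj85}. A nonempty set $S$ is \emph{multimodular} when $\delta_S$ is.

\section{Operations on Sets}
\label{SCset}

The propositions in this section are special cases of those in Section~\ref{SCfn}, as shown in Section~\ref{SCprfset}.

\subsection{Direct sum}

For $S_1\subseteq\ZZ^{n_1}$ and $S_2\subseteq\ZZ^{n_2}$, let $S_1\oplus S_2=\{(x,y)\mid x\in S_1,\ y\in S_2\}$, with the coordinates of $x$ placed before those of $y$.

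\begin{proposition}[{\cite[Proposition 3.2]{Mur21}}]\label{PRsetsum}
If $S_1$ and $S_2$ are multimodular, then so is $S_1\oplus S_2$.
\end{proposition}

\subsection{Splitting}

Given integers $0=k_0<k_1<\dots<k_n=m$, define a linear map $C:\RR^m\to\RR^n$ by
\begin{equation}\label{Cdef}
 (Cy)_i=y_{k_{i-1}+1}+\dots+y_{k_i}\qquad(i=1,\dots,n).
\end{equation}
It maps $\ZZ^m$ onto $\ZZ^n$. The \emph{splitting} of $S\subseteq\ZZ^n$ is $T=\{y\in\ZZ^m\mid Cy\in S\}$. The arrangement of the new variables in consecutive blocks is the ordering assumed in \cite{Mur21} for multimodularity. Integral convexity does not depend on the ordering.

\begin{proposition}[{\cite[Proposition 3.4]{Mur21}}]\label{PRsetIC}
If $S$ is integrally convex, then so is $T$.
\end{proposition}

\begin{proposition}[{\cite[Proposition 3.5]{Mur21}}]\label{PRsetMM}
If $S$ is multimodular, then so is $T$.
\end{proposition}

\begin{remark}
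An older relative of Proposition~\ref{PRsetIC} is the theorem of Edmonds and Giles \cite{EG84} that duplicating a column preserves box-total dual integrality; see also \cite[Proposition 2.6]{FM22}. It does not cover all integrally convex sets, whose convex hulls need not be box-totally dual integral \cite[Example 2.5]{MT23}.
\end{remark}

\subsection{Aggregation}

Aggregation takes the image of a set under summation of groups of coordinates. It preserves neither class \cite[Section 3.3]{Mur21}, so the results above do not extend to general network induction. One example serves for both classes.

\begin{example}
The set $S=\{(t,-t,t)\mid t\in\ZZ\}$ is integrally convex, since the point with real parameter $t$ is locally represented by those with parameters $\lfloor t\rfloor$ and $\lceil t\rceil$. It is multimodular, since $\dom\delta_S^\Delta=\{p\mid p_0=p_2,\ p_1=p_3\}$ is closed under $\vee$ and $\wedge$.

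Summing the first and third coordinates gives $R=\{(2t,-t)\mid t\in\ZZ\}$. This set is not integrally convex, since $R\cap N(x)=\emptyset$ for $x=(1,-1/2)\in\overline R$. Nor is it multimodular, since $\dom\delta_R^\Delta=\{p\mid p_0+p_1=2p_2\}$ contains $(0,0,0)$ and $(1,-1,0)$ but not their maximum $(1,0,0)$.
\end{example}

\section{Operations on Functions}
\label{SCfn}

\subsection{Direct sum}

For $f_1$ on $\ZZ^{n_1}$ and $f_2$ on $\ZZ^{n_2}$, let $(f_1\oplus f_2)(x,y)=f_1(x)+f_2(y)$.

\begin{proposition}[{\cite[Proposition 4.2]{Mur21}}]\label{PRfnsum}
If $f_1$ and $f_2$ are multimodular, then so is $f_1\oplus f_2$.
\end{proposition}
\begin{proof}
See Section~\ref{SCprfMM}.
\end{proof}

\subsection{Splitting}

With $C$ as in \eqref{Cdef}, the \emph{splitting} of a function $f$ on $\ZZ^n$ is the function
\[
 g(y)=f(Cy)\qquad(y\in\ZZ^m).
\]
The next statement is \cite[Proposition 4.4]{Mur21}, supplemented by a formula for $\tilde g$.

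\begin{proposition}\label{PRfnIC}
If $f$ is integrally convex, then
\begin{equation}\label{main}
 \tilde g(y)=\tilde f(Cy)\qquad(y\in\RR^m),
\end{equation}
and $g$ is integrally convex.
\end{proposition}
\begin{proof}
See Section~\ref{SCprfIC}.
\end{proof}

\begin{proposition}[{\cite[Proposition 4.5]{Mur21}}]\label{PRfnMM}
If $f$ is multimodular, then so is $g$.
\end{proposition}
\begin{proof}
See Section~\ref{SCprfMM}.
\end{proof}

\section{Proofs}
\label{SCproof}

\subsection{Proof for integrally convex functions}
\label{SCprfIC}

For Proposition~\ref{PRfnIC} it suffices to prove \eqref{main}, because a convex function composed with a linear map is convex. By introducing one new variable at a time and renumbering, we may assume that
\[
 y=(y_0,y_1,\dots,y_n),\qquad Cy=(y_0+y_1,y_2,\dots,y_n).
\]
Fix $y\in\RR^{n+1}$ and put $x=Cy$.

\medskip\noindent
\emph{Proof of $\tilde g(y)\ge\tilde f(x)$.}
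For any local representation $y=\sum_k\lambda_k v^k$, the convexity of $\tilde f$ gives
\[
 \tilde f(x)\le\sum_k\lambda_k\tilde f(Cv^k)=\sum_k\lambda_k g(v^k).
\]

\noindent
\emph{Proof of $\tilde g(y)\le\tilde f(x)$.}
Suppose first that $y_0$ is an integer. The affine map
\[
 L(u)=(y_0,\ u_1-y_0,\ u_2,\dots,u_n)=y+(0,\,u-x)
\]
sends $x$ to $y$ and $N(x)$ into $N(y)$, and $g(L(u))=f(u)$ for $u\in\ZZ^n$. It therefore carries each local representation of $x$ to one of $y$ with the same cost, which proves the inequality. By symmetry, the inequality also holds when $y_1$ is an integer.

If neither is an integer, move from $y$ in each of the two directions $\pm(1,-1,0,\dots,0)$, and stop as soon as one of the two moving coordinates is an integer. The stopping points $y'$ and $y''$ satisfy
\[
 y=\theta y'+(1-\theta)y''\ \text{ for some }0<\theta<1,
 \qquad Cy'=Cy''=x.
\]
Both lie between $\lfloor y\rfloor$ and $\lceil y\rceil$, so $N(y')\cup N(y'')\subseteq N(y)$. Hence cheapest local representations of $y'$ and $y''$, combined with weights $\theta$ and $1-\theta$, form a local representation of $y$. Since the preceding paragraph applies to $y'$ and $y''$, we obtain
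\[
 \tilde g(y)\le\theta\,\tilde g(y')+(1-\theta)\,\tilde g(y'')\le\tilde f(x).
\]
This proves Proposition~\ref{PRfnIC}. \qed

\begin{remark}
The argument also covers some boundary points that need extra care in \cite{Mur21}. Write $\eta_i=y_i-\lfloor y_i\rfloor$. The construction there is carried out for $\eta_0,\eta_1>0$ with $\eta_0+\eta_1<1$, and Section 5.1.3 there approximates boundary points by points of $\overline T$ of this type. For $S=\{0\}$, however, $\overline T$ has no such point. The midpoints considered in \cite[Lemma 5.2]{Mur21} are not of this type either, since they have $\eta_0,\eta_1\in\{0,1/2\}$. As the proof above shows, the statements themselves are unaffected.
\end{remark}

\subsection{Proof for multimodular functions}
\label{SCprfMM}

Substitution in \eqref{delta} gives
\begin{align}
 (f_1\oplus f_2)^\Delta(p_0,\dots,p_{n_1+n_2})
 &=f_1^\Delta(p_0,\dots,p_{n_1})+f_2^\Delta(p_{n_1},\dots,p_{n_1+n_2}),
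 \label{idsum}\\
 g^\Delta(p_0,\dots,p_m)
 &=f^\Delta(p_{k_0},p_{k_1},\dots,p_{k_n}).
 \label{idsplit}
\end{align}
In \eqref{idsplit} we have used that the differences $p_j-p_{j-1}$ in the $i$th block add up to $p_{k_i}-p_{k_{i-1}}$.

Selecting coordinates commutes with $\vee$ and $\wedge$, so a submodular function of some of the coordinates of $p$ is submodular in $p$. A sum of submodular functions is submodular as well. Thus both right-hand sides are submodular, which proves Propositions~\ref{PRfnsum} and~\ref{PRfnMM}. \qed

\subsection{Proof for sets}
\label{SCprfset}

We have $\delta_{S_1\oplus S_2}=\delta_{S_1}\oplus\delta_{S_2}$ and $\delta_T(y)=\delta_S(Cy)$. Hence Propositions~\ref{PRsetsum}, \ref{PRsetIC}, and~\ref{PRsetMM} are Propositions~\ref{PRfnsum}, \ref{PRfnIC}, and~\ref{PRfnMM}, respectively, applied to indicator functions. \qed

\end{document}
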